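\documentclass[a4paper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\mathbb E}\nolimits}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\Hd}{\mathcal H^{\mathrm{dict}}}
\newcommand{\Hs}{\mathcal H^{\mathrm{sd}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Var}{Var}

\title{Improper Dictionary Learning from the Codewords Alone:\\ Per-example Guarantees and Tight Exponents}
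\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan and Ma showed that one can efficiently learn a short code whose average error, over entries and over i.i.d.\ examples, is within a constant factor of the error of the best dictionary, plus a small bias. We give a code of the same length with a much stronger guarantee. On an arbitrary stream, and against any dictionary, it matches the error of that dictionary up to an additive $\delta$ on almost every individual example. The error may be the maximum over the entries, or any other convex loss that is Lipschitz in the sup norm. The decoder never sees data and learns only from the codewords. For $r$ atoms in dimension $d$, a length proportional to $r^{1/p}$ needs about $d^p$ examples. For the maximum error we also determine the exact exponents of the tradeoff between length and accuracy in the statistical query model.
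\end{abstract}

\section{Introduction}

One way to judge an unsupervised learner is by how well it compresses. Hazan and Ma~\cite{HM16} made this into a comparative theory, modelled on agnostic PAC learning. The learner must find an encoder and a decoder with short codewords, whose reconstruction error is close to the best in a hypothesis class. The pair need not belong to the class, and no generative model is assumed.

Their main theorem concerns dictionaries. A vector $x\in\R^d$ is approximated by $Ay$, where $A\in[-1,1]^{d\times r}$ and $\|y\|_1\le k$, and the loss is $\frac1d\|x-Ay\|_1$. Let $\varepsilon^\star$ be the expected loss of the best dictionary. For every $p$ they obtain encoding length $\tilde O(k^2r^{1/p}/\delta^2)$ and loss $O(\varepsilon^\star)+\delta$ from $d^{O(p)}$ samples, using a sum-of-squares relaxation of degree $O(p^2)$ \cite[Theorem 4.1]{HM16}.

This guarantee is an average over entries and over examples. A later task that depends on a few entries, or concerns a small part of the population, is not protected by it. The guarantee also keeps a probabilistic assumption: the data are i.i.d., and the decoder has its own access to samples. We show that both averages and the assumption can be dropped.

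\paragraph{Main results.}
Write $m=O(p\,r^{1/p}k^2/\delta^2)$.
\begin{enumerate}
\item We give a one-pass code for arbitrary streams, with $O(m\log d)$ bits and $\poly(d^p,m)$ arithmetic operations per example (Theorem~\ref{thm:main}). It works for every convex loss that is $1$-Lipschitz in the sup norm. Over $d^p\poly(m)$ or more examples, even the \emph{positive part} of its excess loss against any dictionary averages $O(\delta)$. Multiplying $m$ by $\eta^{-1/p}$ makes the excess at most $\delta$ on each example, apart from an $\eta$ fraction and $d^p\poly(m)$ others.

In the i.i.d.\ setting this improves the loss $O(\varepsilon^\star)+\delta$ to $\varepsilon^\star+\delta$, and the exponent of the running time from $O(p^2)$ to $O(p)$. The comparison class is also larger: it contains linear images of the nuclear norm ball, which can have infinitely many atoms.

\item For the maximum error we find the exact exponents for statistical query learners (Corollary~\ref{cor:stair}). With polynomially many queries of tolerance $d^{-\lambda}$, where $\lambda>1$ is not an integer, the best length is $r^{1/\lfloor\lambda\rfloor+o(1)}$ whenever $(\log d)^{\omega(1)}\le r\le d^{o(1)}$.

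The upper bound here comes from a second algorithm (Theorem~\ref{thm:spread}), whose cost depends on how few entries the loss can concentrate on. For the loss of~\cite{HM16} it uses $O(m)$ bits and time $d\cdot m^{O(p)}$.
\end{enumerate}

\paragraph{Structure of this paper.}
Section~\ref{sec:frame} gives the definitions. Section~\ref{sec:results} describes the hypothesis class and the main algorithm, and states the theorems. Section~\ref{sec:analysis} proves the main theorem, and Section~\ref{sec:tradeoff} proves the matching bounds. The published results that we use are stated in Appendix~\ref{sec:tools}.

\subsection{Previous work}

Most provable algorithms for dictionary learning recover a planted dictionary from a generative model, for example \cite{AGMM15,BKS15}. Without such a model, the closest result to~\cite{HM16} that we know is that of Bhaskara and Tai~\cite{BT19}. For the total squared error on a batch, they find an actual dictionary in polynomial time. Its sparsity grows as the fourth power of their bound on the $\ell_1$ norm of the coefficients. Soh and Chandrasekaran~\cite{SC17} proposed learning linear images of the nuclear norm ball, and proved local convergence under assumptions on the data. None of these works controls the maximum error on worst-case data.

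Zero-delay lossy coding of individual sequences was introduced by Linder and Lugosi~\cite{LL01}. Weissman and Merhav~\cite{WM02} compete in total distortion with any finite family of codes; for dictionaries that family would be exponentially large. Adapting a code from past codewords is a classical idea, see for example~\cite{ZR01}.

Our algorithms use several known ideas. Describing an object by the corrections made to an online learner appears in \cite{FW95,Aar05}. Polynomial potentials underlie the $p$-norm algorithms~\cite{GLS01}, and prediction by finite differences of a potential goes back to Cover~\cite{Cov65}; see also~\cite{FRS18}. Our clipping step is a version of the reduction in~\cite{CO18}, and the log-determinant divergence is used as in metric learning~\cite{DKJ07}. Tuning an online algorithm across tasks is the subject of meta-learning~\cite{KBT19}, and \cite{GSJ24} compute regularizers for a known convex body. The second algorithm has one learner per stage, as in online boosting~\cite{BHKL15}.

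The hard distribution is a planted constraint satisfaction problem. Its analysis follows Feldman, Perkins and Vempala~\cite{FPV18} and Brennan et al.~\cite{BBH21}; what we add is the connection to encoding length.

\section{A framework for individual sequences}\label{sec:frame}

A \emph{loss} is a function $\ell(x,z)$ of an example $x$ and a reconstruction $z\in\R^d$. Throughout, it is convex in $z$ and $1$-Lipschitz in $z$ for $\|\cdot\|_\infty$, so its subgradients have $\ell_1$ norm at most $1$. For an integer $1\le D\le d$, the loss is \emph{$D$-spread} if its subgradients also have $\ell_\infty$ norm at most $D/d$. Every loss is $d$-spread. When $D$ divides $d$, the basic $D$-spread loss is
\[
\ell_D(x,z)=\text{the average of the $d/D$ largest values among }|x_1-z_1|,\dots,|x_d-z_d| .
\]
The case $D=1$ is the loss of~\cite{HM16}, and $D=d$ is the maximum error. We charge one operation for evaluating the loss or a subgradient, and for a draw from an explicit finite distribution.

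\begin{definition}
A \emph{sequential code} of length $L$ runs in rounds. In round $t$ the encoder receives $x_t$ and sends $L$ bits, possibly using private coins. The decoder then outputs $\hat x_t$, a deterministic function of the bits received so far.
\end{definition}

The next definition implies learnability in the sense of \cite[Definition 2.1]{HM16}.

\begin{definition}
A class of encoding and decoding pairs is \emph{learnable with length $L$ and bias $\delta$} if an algorithm, given samples from any $\cD$ with $\E|\ell(x,0)|<\infty$, returns a randomized encoder $h$ into $\{0,1\}^L$ and a decoder $g$ such that, with probability $1-\beta$,
\[
\E\,\ell(x,g(h(x)))\le\varepsilon^\star+\delta .
\]
Here $\varepsilon^\star$ is the least expected loss in the class.
\end{definition}

A \emph{statistical query} learner~\cite{Kea98} receives no samples. It submits functions $\phi$ with values in $[-1,1]$ and is told $\E_\cD\phi$ up to an adversarial error of at most $\tau\le1$, the \emph{tolerance}. For these learners we take $\beta=1/3$.

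\paragraph{Notation.}
We write $\|\cdot\|_{S_q}$ for the Schatten $q$-norm, $\ip{M,M'}=\Tr(M^\top M')$ and $y_+=\max\{y,0\}$. Let $\cW=\{0,\pm e_1,\dots,\pm e_d\}\subset\R^d$. For $u\in\R^d$, let $X(u)=u^{\otimes p}(u^{\otimes p})^\top$, a $d^p\times d^p$ matrix. We assume $d,r\ge2$.

\section{Semidefinite dictionaries and efficient sequential codes}\label{sec:results}

A \emph{dictionary of size $r$} is a tuple $\cA=(A_1,\dots,A_d)$ of symmetric $r\times r$ matrices with $\|A_i\|_\op\le1$. Its reconstructions form the set
\[
K_\cA=\bigl\{(\Tr A_1Y,\dots,\Tr A_dY):\ \|Y\|_{S_1}\le k\bigr\}.
\]
The associated hypothesis encodes $x$ by the matrix $Y$ of least loss. We call this class $\Hs_k$. If $A_i$ is diagonal and holds the $i$-th row of $A\in[-1,1]^{d\times r}$, then $K_\cA=\{Ay:\|y\|_1\le k\}$. These diagonal dictionaries form the class $\Hd_k$ of~\cite{HM16}. Our upper bounds hold for $\Hs_k$, and our lower bounds already hold for $\Hd_1$.

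\subsection{Improper dictionary learning on a stream: overview}

Fix an integer $p\ge1$, a bias $0<\delta\le k$, and $\eta$ with $1/\eta$ a positive integer. Set
\begin{equation}\label{eq:par}
\kappa=\frac1{\lceil7k/\delta\rceil},\qquad
m=\Bigl\lceil\frac{8p\,(4r/\eta)^{1/p}}{\kappa^2}\Bigr\rceil,\qquad
H=\frac m\kappa,\qquad
\alpha=\frac{\eta\kappa}{128H^2}.
\end{equation}
In the algorithms and proofs we take $k=1$. The general case follows by using the loss $\ell(x,kz)/k$ and multiplying the output by $k$.

The encoder and decoder keep identical copies of a positive definite $d^p\times d^p$ matrix $P$. It defines a polynomial and an integer-valued potential,
\[
\Phi(u)=\ip{P^{-1},X(u)},\qquad
\psi(u)=\min\bigl\{H,\ \max\{1,\lceil\Phi(u)^{1/p}\rceil\}\bigr\}.
\]
A codeword is a walk of $m$ steps in $\mathbb Z^d$.

\begin{algorithm}[ht]
\caption{Sequential encoding and decoding}\label{alg:main}
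Start with $P=2(2p)^pI$. For each example $x$, set $u_0=0$ and do the following.
\begin{enumerate}
\item \textbf{Encoding.} For $s=1,\dots,m$:
\begin{enumerate}
\item If $\psi$ equals $H$ at one of $u_0,\dots,u_{s-1}$, let $y_s=0$. Otherwise let
\[
y_s(i)=\tfrac\kappa2\bigl(\psi(u_{s-1}+e_i)-\psi(u_{s-1}-e_i)\bigr),\qquad i\in[d].
\]
Let $z_s$ be $y_s$ with its entries clipped to $[-1,1]$.
\item Let $-v_s$ be a subgradient of $\ell(x,\cdot)$ at $z_s$. Draw $\tilde w_s\in\cW$ with mean $v_s$.
\item Send $w_s=0$ if $\ip{y_s,\tilde w_s}>1$, and $w_s=\tilde w_s$ otherwise. Set $u_s=u_{s-1}+w_s$.
\end{enumerate}
\item \textbf{Decoding.} Recompute $z_1,\dots,z_m$ from $w_1,\dots,w_m$, and output $\hat x=\frac1m\sum_sz_s$.
\item \textbf{Update (both sides).} Call step $s$ \emph{rough} if
\[
\tfrac12\bigl(\psi(u_{s-1}+w_s)+\psi(u_{s-1}-w_s)\bigr)\ge\psi(u_{s-1})+3 .
\]
\begin{enumerate}
\item If some step is rough, the round is \emph{rough}. For the first such $s$ put $u=u_{s-1}$, $w=w_s$ and $n=\psi(u)$. Add $G/(8H^2)$ to $P$, where
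\[
G=\frac{X(u+w)+X(u-w)}{2(n+1)^{p-1}}-\frac{X(u)}{n^{p-1}} .
\]
\item Otherwise, if $\psi(u_s)=H$ for some $s$, the round is \emph{saturated}. Leave $P$ unchanged.
\item Otherwise the round is \emph{ordinary}. Subtract $\alpha X(u_m)/\psi(u_m)^p$ from $P$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every loss, Algorithm~\ref{alg:main} is a sequential code of length
\[
m\lceil\log_2(2d+1)\rceil=O\bigl(p\,(r/\eta)^{1/p}\,k^2\delta^{-2}\log d\bigr),
\]
and round $t$ takes time $\poly(d^p,m,\log t)$. Fix any sequence $x_1,\dots,x_T$ and any dictionary $\cA$ of size $r$. Let
\[
\mathcal E_t=\ell(x_t,\hat x_t)-\min_{z\in K_\cA}\ell(x_t,z),\qquad W=48H^2d^p/\kappa=O(d^pm^2k^3/\delta^3).
\]
Then, in expectation over the coins of the encoder,
\[
\textup{(a)}\quad\E\,\#\{t:\mathcal E_t>\delta\}\le\eta T+W,
\qquad\qquad
\textup{(b)}\quad\E\sum_{t=1}^T(\mathcal E_t)_+\le\delta T+kW .
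\]
For the maximum error the encoder can be taken deterministic, and both bounds hold with certainty.
\end{theorem}

In (b), doing better than $\cA$ on some examples cannot make up for doing worse on others. The bounds apply to every dictionary, including one tailored to a small part of the stream. Setting $\eta=1$ gives the following direct improvement of \cite[Theorem 4.1]{HM16}.

\begin{corollary}\label{cor:iid}
For every loss, $\Hs_k$ and $\Hd_k$ are learnable with length $O(m\log d)$ and bias $\delta$, where $m=O(p\,r^{1/p}k^2/\delta^2)$. The learner uses $O(d^pm^2(k/\delta)^4\log(2/\beta))$ samples and time $\poly(d^p,m,\log(2/\beta))$.
\end{corollary}

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
Write $\cA(u)=\sum_iu_iA_i$. If the dictionary were known, a multiple of $\|\cA(u)\|_{S_{2p}}^2$ would be a good potential. It is smooth, and it controls $\max_{z\in K_\cA}\ip{z,u}$. Its $p$-th power is a positive semidefinite quadratic form in $u^{\otimes p}$, which suggests learning such a form.

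We never certify either property of the learned form. One round needs smoothness only along the walk that was sent, and control of $K_\cA$ only at its endpoint. If smoothness fails, the walk exhibits a linear inequality that every dictionary satisfies and $P^{-1}$ violates. If control fails, the true form is much larger than ours at the endpoint, so enlarging ours there is progress. Both updates depend on the codeword alone. In both cases the log-determinant divergence to the true form falls. This divergence starts at no more than $d^p$, although the form has $d^{2p}$ coefficients.

\subsection{The tradeoff between length and learning cost}

The factor $d^p$ comes from losses that can concentrate on a single entry. For a $D$-spread loss, $D$ takes the place of $d$.

\begin{theorem}\label{thm:spread}
For every $D$-spread loss, $\Hs_k$ and $\Hd_k$ are learnable with length $O(m\log(2D))$ and bias $\delta$, where $m=O(p\,r^{1/p}k^2/\delta^2)$. The learner uses $(Dm)^{O(p)}\log(2/\beta)$ samples. Learning, encoding and decoding take $d\,(Dm)^{O(p)}\log(2/\beta)$ operations. The samples can be replaced by $d\,(Dm)^{O(p)}$ statistical queries of tolerance $D^{-p}m^{-O(p)}$.
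\end{theorem}

When $D=1$ we can afford to let $p$ grow. Fix $\zeta\in(0,1]$, put $B=3(k/\delta)\log_2r$, and take $p=\lceil\ln r/\max\{1,\zeta\ln B\}\rceil$. The length is then $O(B^\zeta k^2\delta^{-2}\log r)$ and the time is $d\,r^{O(1/\zeta)}\poly(k/\delta)$. For large $D$ the cost $D^p$ is necessary.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, let $a,D,d$ be powers of two with $2\le a\le d$ and $D\le d$, and let $r\ge2a^{p-1}$. Put $n=\min\{D,d/a\}$. Suppose that $\Hd_1$ is learned under the loss $\ell_D$ with length at most $a/100$ and bias $1/4$, using $Q$ statistical queries of tolerance $\tau$. Then
\[
\tau\le15\Bigl(\frac{\ln(Q+1)+2}{n}\Bigr)^p .
\]
\end{theorem}

\begin{corollary}\label{cor:stair}
Fix a non-integer $\lambda>1$. Let $d\to\infty$ through powers of two, with $(\log d)^{\omega(1)}\le r\le d^{o(1)}$. Under the maximum error, the least length with which $\Hd_1$ is learnable with bias $1/4$ from $d^{O(1)}$ statistical queries of tolerance $d^{-\lambda}$ is $r^{1/\lfloor\lambda\rfloor+o(1)}$.
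\end{corollary}

\begin{proof}
Theorem~\ref{thm:spread} with $D=d$ and $p=\lfloor\lambda\rfloor$ gives this length at tolerance $d^{-p-o(1)}\ge d^{-\lambda}$. For the converse, use Theorem~\ref{thm:lower} with $D=d$, $p=\lfloor\lambda\rfloor+1$ and the largest allowed $a$, so that $a\ge r^{1/\lfloor\lambda\rfloor}/4$. Length at most $a/100$ would force $\tau\le d^{-p+o(1)}<d^{-\lambda}$.
\end{proof}

Theorem~\ref{thm:lower} also applies to over-complete dictionaries. If $r=d^c$, a large constant $p$ shows that length $r^{o(1)}$ is impossible under the maximum error with polynomially many queries of inverse polynomial tolerance.

\section{Analysis of the sequential code}\label{sec:analysis}

Fix a dictionary $\cA$, and recall that $k=1$. By duality of the nuclear and operator norms,
\begin{equation}\label{eq:dual}
K_\cA\subseteq[-1,1]^d,\qquad\ip{z,u}\le\|\cA(u)\|_\op\le\|\cA(u)\|_{S_{2p}}\quad\text{for }z\in K_\cA .
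\end{equation}

\subsection{The potential of a dictionary}

Let $b=2p(2r)^{1/p}$. By~\eqref{eq:par},
\begin{equation}\label{eq:b}
\frac b{4\kappa}\le\kappa m\,(\eta/4)^{1/p}.
\end{equation}
Define
\[
\Phi^\circ(u)=b^{-p}\Tr\cA(u)^{2p},\qquad\Phi^\star(u)=\Phi^\circ(u)+b^{-p}r\|u\|_2^{2p}.
\]
For $\mathbf i\in[d]^p$ let $A_{\mathbf i}=A_{i_1}\cdots A_{i_p}$, and let $\Gamma$ be the Gram matrix with entries $\ip{A_{\mathbf i},A_{\mathbf j}}$. Then $\Gamma\succeq0$, and $\Tr\Gamma\le rd^p$ because $\|A_{\mathbf i}\|_\op\le1$. Since $\Tr\cA(u)^{2p}=\|\cA(u)^p\|_F^2=\ip{\Gamma,X(u)}$, we have
\[
\Phi^\star(u)=\ip{M,X(u)},\qquad\text{where }M=b^{-p}(\Gamma+rI)\succ0 .
\]

\begin{lemma}\label{lem:drift}
Let $F$ be $\Phi^\circ$ or $\Phi^\star$. For all $u\in\R^d$, $w\in\cW$ and $n\ge1$,
\[
\frac{F(u+w)+F(u-w)}{2(n+1)^{p-1}}-\frac{F(u)}{n^{p-1}}\le1 .
\]
\end{lemma}

\begin{proof}
Let $N(u)$ be $\|\cA(u)\|_{S_{2p}}$ or $r^{1/(2p)}\|u\|_2$. Each is the $S_{2p}$ norm of a matrix that is linear in $u$; for the second, use a matrix with one nonzero column. In both cases $N(w)^2\le r^{1/p}$. Fact~\ref{f:bcl} and the convexity of $y\mapsto y^p$ give
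\[
\frac{N(u+w)^{2p}+N(u-w)^{2p}}2\le\bigl(N(u)^2+2p\,r^{1/p}\bigr)^p\le(n+1)^{p-1}\Bigl(\frac{N(u)^{2p}}{n^{p-1}}+(2p)^pr\Bigr).
\]
As $(2p)^pr=b^p/2$, each of the two terms of $\Phi^\star$ satisfies the claim with $1/2$ on the right.
\end{proof}

\subsection{Guarantees of the update}

The definition of $\psi$ gives
\begin{equation}\label{eq:round}
\Phi(u)\ge(\psi(u)-1)^p\ \text{ always},\qquad\Phi(u)\le\psi(u)^p\ \text{ if }\psi(u)<H .
\end{equation}
If round $t$ is ordinary, let $\rho_t=\Phi^\star(u_m)/\psi(u_m)^p$, computed before the update. In other rounds let $\rho_t=0$.

\begin{lemma}\label{lem:update}
For every sequence of $T$ codewords, $P$ stays positive definite, and
\[
\#\{\text{rough rounds}\}\le\frac{\eta\kappa T}4+16H^2d^p,\qquad
\sum_{t=1}^T\frac{\eta\rho_t}4\le\frac{\eta T}2+\frac{32H^2d^p}\kappa .
\]
\end{lemma}

\begin{proof}
For $P\succ0$ let $\Delta(P)=\Tr(PM)-\ln\det(PM)-d^p$. This is nonnegative, since the eigenvalues of $PM$ are positive and $y-\ln y-1\ge0$. Initially $PM=I+\Gamma/r$, so $\Delta\le\Tr\Gamma/r\le d^p$. An update from $P$ to $P+U\succ0$ lowers $\Delta$ by
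\begin{equation}\label{eq:drop}
\ln\det(I+P^{-1/2}UP^{-1/2})-\ip{U,M}.
\end{equation}

\emph{Ordinary rounds.} The matrix $P^{-1/2}UP^{-1/2}$ has rank at most one. By~\eqref{eq:round} its trace lies in $[-\alpha,0]$. So $P+U\succ0$, and \eqref{eq:drop} is at least $\ln(1-\alpha)+\alpha\rho_t\ge\alpha(\rho_t-2)$.

\emph{Rough rounds.} Since $\psi\le H$, roughness forces $n\le H-3$. Write $P^{-1/2}GP^{-1/2}=B_+-B_-$, where $B_\pm\succeq0$ come from the two terms of $G$. By~\eqref{eq:round}, $\Tr B_-\le n$. The two numbers $\psi(u\pm w)-1$ have mean at least $n+2$, so \eqref{eq:round} and convexity give
\[
\Tr B_+\ge\frac{(n+2)^p}{(n+1)^{p-1}}\ge n+2 .
\]
Choose $\theta\in(0,1]$ with $\Tr(\theta B_+)=n+2$, and let $Z=(\theta B_+-B_-)/(8H^2)$. Then
\[
P^{-1/2}UP^{-1/2}\succeq Z,\qquad\Tr Z\ge\frac1{4H^2},\qquad\|Z\|_F\le\frac{2n+2}{8H^2}\le\frac1{4H}.
\]
In particular $P+U\succ0$. Lemma~\ref{lem:drift} says that $\ip{G,M}\le1$. The function $\ln\det$ is monotone, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence \eqref{eq:drop} is at least
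\[
\Tr Z-\|Z\|_F^2-\frac1{8H^2}\ge\frac1{16H^2}.
\]

Summing over the rounds gives
\[
\frac{\#\{\text{rough rounds}\}}{16H^2}+\alpha\sum_t\rho_t\le d^p+2\alpha T .
\]
Both terms on the left are nonnegative. Substituting the value of $\alpha$ yields the two bounds.
\end{proof}

\subsection{Guarantees of a single round}

\begin{lemma}\label{lem:one}
If round $t$ is not rough, then for every $z\in K_\cA$,
\[
\frac1m\sum_{s=1}^m\ip{z-z_s,\tilde w_s}\le4\kappa+\kappa\,(\eta\rho_t/4)^{1/p}.
\]
\end{lemma}

\begin{proof}
We first claim that $\ip{z-z_s,\tilde w_s}\le\ip{z-y_s,w_s}$. If $\ip{y_s,\tilde w_s}>1$, then $\ip{z_s,\tilde w_s}=1\ge\ip{z,\tilde w_s}$ and $w_s=0$. Otherwise $w_s=\tilde w_s$ and $\ip{z_s,w_s}\ge\ip{y_s,w_s}$. This proves the claim, so it suffices to bound $\ip{z,u_m}-\sum_s\ip{y_s,w_s}$.

Let $s_0$ be the first $s$ with $\psi(u_s)=H$, or $m$ if there is none. No step is rough, so for $s\le s_0$,
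\[
\ip{y_s,w_s}=\kappa\Bigl(\psi(u_s)-\frac{\psi(u_{s-1}+w_s)+\psi(u_{s-1}-w_s)}2\Bigr)\ge\kappa\bigl(\psi(u_s)-\psi(u_{s-1})-3\bigr).
\]
For $s>s_0$ we have $y_s=0$. As $\psi(0)=1$, it follows that
\begin{equation}\label{eq:gain}
\sum_s\ip{y_s,w_s}\ge\kappa\,\psi(u_{s_0})-4\kappa m .
\end{equation}
In a saturated round, $\kappa\psi(u_{s_0})=m\ge\ip{z,u_m}$ and we are done. In an ordinary round $s_0=m$. Then \eqref{eq:dual}, the AM--GM inequality and \eqref{eq:b} give
\[
\ip{z,u_m}\le\sqrt{b\,\Phi^\star(u_m)^{1/p}}=\sqrt{b\,\rho_t^{1/p}\,\psi(u_m)}\le\kappa\,\psi(u_m)+\kappa m\,(\eta\rho_t/4)^{1/p}.
\]
Subtract~\eqref{eq:gain} and divide by $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1(a), 2 and 3 depend only on $P$ and the codeword. So the two copies of $P$ agree, and the algorithm is a sequential code of the stated length. The entries of $P$ are integer multiples of $\alpha/(H!)^p$, and each round changes them by at most $m^{2p}$. Since $H\le m^2$ and $p,\ln(1/\eta)\le m$, they have $\poly(m,\log t)$ bits. Thus $P^{-1}$ and the $O(md)$ required values of $\psi$ can be computed exactly in the stated time.

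Let $z^\star\in K_\cA$ minimize $\ell(x_t,\cdot)$. By convexity,
\[
\mathcal E_t\le\frac1m\sum_s\ip{z^\star-z_s,v_s}=\frac1m\sum_s\ip{z^\star-z_s,\tilde w_s}+\xi_t,
\qquad\xi_t=\frac1m\sum_s\ip{z^\star-z_s,v_s-\tilde w_s}.
\]
The terms of the last sum are martingale differences. Given the past, each lies in an interval of length $4$. Hence $\E|\xi_t|\le2/\sqrt m\le\kappa$. The Azuma--Hoeffding inequality and the bound $py^{1/p}\ge\ln y$ give
\[
\Pr[\xi_t>\kappa]\le e^{-m\kappa^2/8}\le\eta/4 .
\]

(a) By Lemma~\ref{lem:one}, $\mathcal E_t\le6\kappa\le\delta$ unless the round is rough, or $\eta\rho_t/4>1$, or $\xi_t>\kappa$. By Lemma~\ref{lem:update}, the expected number of such rounds is at most
\[
\Bigl(\frac{\eta T}4+16H^2d^p\Bigr)+\Bigl(\frac{\eta T}2+\frac{32H^2d^p}\kappa\Bigr)+\frac{\eta T}4\le\eta T+W .
\]

(b) Both $\hat x_t$ and $z^\star$ lie in $[-1,1]^d$, so always $\mathcal E_t\le2$. Using $y^{1/p}\le1+y$ in Lemma~\ref{lem:one},
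\[
(\mathcal E_t)_+\le2\cdot\mathbf 1[\text{round $t$ is rough}]+5\kappa+\kappa\,\frac{\eta\rho_t}4+|\xi_t| .
\]
By Lemma~\ref{lem:update}, the expected sum is at most $7\kappa T+64H^2d^p\le\delta T+W$.

For the maximum error we can always choose $v_s\in\cW$. Then $\tilde w_s=v_s$ needs no coins.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Fix an optimal dictionary, and let $\eta=1$ and $T=\lceil kW/\delta\rceil$. Choose $t\in[T]$ uniformly, run the algorithm on $t-1$ samples, and freeze $P$. Steps 1 and 2 now define a pair $(h,g)$. Let $Y\ge0$ be its expected positive excess loss on a fresh example. Part (b), applied to each realization of the samples, gives $\E Y\le2\delta$. So $Y\le4\delta$ with probability at least $1/2$.

Repeat this $\lceil\log_2(2/\beta)\rceil$ times. For each candidate, $\ell(x,g(h(x)))-\ell(x,0)$ lies in $[-k,k]$. Hence $O(k^2\delta^{-2}\log(2/\beta))$ further samples estimate all of their means within $\delta/2$, with probability $1-\beta/2$. The candidate with the least estimate has loss at most $\varepsilon^\star+5\delta$ with probability $1-\beta$. Replace $\delta$ by $\delta/5$.
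\end{proof}

\section{Analysis of the tradeoff}\label{sec:tradeoff}

\subsection{Proof of Theorem~\ref{thm:spread}}

We use the parameters~\eqref{eq:par} with $\eta=1$ and $k=1$, and fix an optimal dictionary $\cA$. The idea is to restrict each step of the walk to $D$ random coordinates, and to learn the predictions directly as polynomials in the codeword.

\paragraph{The code.}
For $c\in\{0,\pm1\}^{[m]\times[D]}$ let $\varphi(c)=(1,c)^{\otimes(2p-1)}\in\R^F$, where $F=(mD+1)^{2p-1}$. Stage $s\in[m]$ consists of a matrix $\Theta_s\in[-1,1]^{d\times F}$ and a list $i_{s,1},\dots,i_{s,D}\in[d]$.

The encoder starts with $c=0$. At stage $s$ it computes $z_s=\Theta_s\varphi(c)$ and a subgradient $-v_s$ of $\ell(x,\cdot)$ at $z_s$. It marks each $j\in[D]$ independently with probability $(d/D)|v_s(i_{s,j})|\le1$. Put
\[
\pi=1-(1-\|v_s\|_1/D)^D\ge\|v_s\|_1/2 .
\]
If some index is marked, let $j$ be the first. With probability $\|v_s\|_1/(2\pi)$ the encoder then sets $c(s,j)$ to the sign of $v_s(i_{s,j})$. In all other cases $c$ is unchanged.

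The codeword is the final $c$, which takes $m\lceil\log_2(2D+1)\rceil$ bits. The decoder outputs $\frac1m\sum_sz_s$. For the analysis, put $w_s=\sum_jc(s,j)e_{i_{s,j}}\in\cW$ and $u_s=w_1+\dots+w_s$.

\paragraph{Training.}
The stages are trained in order. Given the earlier stages, let $G(\Theta)=\E[v\,\varphi^\top]$. Here $\varphi=\varphi(c)$ is computed at the start of stage $s$ for a random example $x$, and $-v$ is the subgradient at $\Theta\varphi$. At that point $c$ has at most $m-1$ nonzero entries, and $\|v\|_2^2\le D/d$. So $\|v\varphi^\top\|_F\le\Lambda:=m^p\sqrt{D/d}$. The box $[-1,1]^{d\times F}$ has diameter $R=2\sqrt{dF}$, and
\[
R\Lambda=2m^p\sqrt{DF}\le D^pm^{O(p)}.
\]
Run the iteration of Fact~\ref{f:ogd} on this box for $\lceil(2R\Lambda/\kappa)^2\rceil$ steps. Estimate $G$ at each step from one fresh example, and let $\Theta_s$ be a uniformly random iterate. For every $\Theta^\circ$ in the box that depends only on the earlier stages,
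\begin{equation}\label{eq:stat}
\E\ip{\Theta^\circ-\Theta_s,G(\Theta_s)}\le2\kappa .
\end{equation}
This bound also holds if each $G(\Theta)$ is replaced by an estimate within Frobenius distance $\kappa/R$: the estimates have norm at most $2\Lambda$, and their errors contribute at most $\kappa$. Fact~\ref{f:fgv} supplies such estimates with tolerance $\Omega(\kappa/(R\Lambda))\ge D^{-p}m^{-O(p)}$. The coins of the encoder are averaged inside each query.

Only after $\Theta_s$ is fixed do we draw $i_{s,1},\dots,i_{s,D}$, independently and uniformly from $[d]$.

\paragraph{A benchmark.}
Let $V_s=\kappa\Phi^\circ/(s+1)^{p-1}$ and
\[
z_s^\circ(i)=\tfrac12\bigl(V_s(u_{s-1}+e_i)-V_s(u_{s-1}-e_i)\bigr).
\]
Lemma~\ref{lem:drift} with $n=s$ gives $\ip{z_s^\circ,w_s}\ge V_s(u_s)-V_{s-1}(u_{s-1})-\kappa$. Let $y=\Phi^\circ(u_m)^{1/p}$, and note that $y\le m+1+y^p/(m+1)^{p-1}$. By \eqref{eq:dual} and \eqref{eq:b}, every $z\in K_\cA$ has
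\[
\ip{z,u_m}\le\sqrt{by}\le\kappa y+\kappa m\le V_m(u_m)+\kappa(2m+1).
\]
Consequently, for every walk,
\begin{equation}\label{eq:bench}
\sum_s\ip{z-z_s^\circ,w_s}\le4\kappa m .
\end{equation}

Next we show that $z_s^\circ=\Theta_s^\circ\varphi(c)$ for some $\Theta_s^\circ$ in the box that depends only on $\cA$ and the earlier lists. Expand
\[
\Tr\Bigl(A_i+\sum_{s'<s,\ j\le D}c(s',j)A_{i_{s',j}}\Bigr)^{2p}
\]
as a sum over words of length $2p$, with the letter $0$ standing for the first summand. Then $z_s^\circ(i)$ is $\kappa b^{-p}(s+1)^{1-p}$ times the sum over the words with an odd number of zeros. Deleting the first zero turns such a word into an index of $\varphi$ with the same monomial in $c$. Each index arises from at most $2p$ words, and the trace of each matrix product is at most $r$ in absolute value. So the coefficients are bounded by $2pr/b^p\le1$.

\paragraph{The error.}
Take a fresh example $x$ with best reconstruction $z^\star\in K_\cA$. The list of stage $s$ is independent of $(z^\star,z_s^\circ,v_s)$. Over that list and the marks, the first marked index exists and points to coordinate $i$ with probability
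\[
\sum_{j=1}^D\Bigl(1-\frac{\|v_s\|_1}D\Bigr)^{j-1}\frac{|v_s(i)|}D=\frac{\pi\,|v_s(i)|}{\|v_s\|_1}\qquad(v_s\ne0).
\]
Thus $\E[w_s\mid z^\star,z_s^\circ,v_s]=v_s/2$. By convexity, \eqref{eq:bench} and \eqref{eq:stat}, the excess loss averaged over training is at most
\[
\frac1m\sum_s\E\ip{z^\star-z_s,v_s}
=\frac2m\sum_s\E\ip{z^\star-z_s^\circ,w_s}+\frac1m\sum_s\E\ip{\Theta_s^\circ-\Theta_s,G(\Theta_s)}\le10\kappa .
\]

All reconstructions have sup norm at most $m^{2p-1}$, so the excess loss is at least $-m^{2p}$. By Markov's inequality, one training run has excess at most $11\kappa$ with probability at least $\kappa/(m^{2p}+11\kappa)$. Repeat the training $m^{O(p)}\log(2/\beta)$ times. Estimate $\E[\ell(x,g(h(x)))-\ell(x,0)]$ within $\kappa/2$ for each run, by samples or by one query of tolerance $m^{-O(p)}$, and keep the best run. Its excess is at most $12\kappa\le2\delta$ with probability $1-\beta$.

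There are $(Dm)^{O(p)}\log(2/\beta)$ steps in all. Each uses one sample or $2dF$ queries, and $O(mdF)$ operations in the sample version. Replacing $\delta$ by $\delta/2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Split $[d]$ into equal cells indexed by $[a]\times[n]$. For $j\in[n]^a$ and $\sigma\in\{\pm1\}^a$, let $x(j,\sigma)$ equal $2\sigma_t$ on the cell $(t,j_t)$ for each $t\in[a]$, and $0$ elsewhere. Let $\cC$ be the code of Fact~\ref{f:bch}. We define two kinds of distribution, and in both $j$ is uniform.
\begin{itemize}
\item Under $\cD_0$, $\sigma$ is uniform.
\item Under $\cD_\omega$, where $\omega\in\{\pm1\}^{a\times n}$, $\sigma$ is uniform with probability $0.1$. Otherwise $\sigma_t=c_t\,\omega_{t,j_t}$ for a uniform $c\in\cC$.
\end{itemize}

\paragraph{A short code separates the distributions.}
For each $c\in\cC$ take the atom that equals $c_t\omega_{t,i}$ on the cell $(t,i)$. There are at most $r$ atoms. An example generated from $c$ differs from its atom by exactly $1$ in every entry, and every example has loss at most $2$ at $z=0$. So $\varepsilon^\star\le1.1$ under $\cD_\omega$.

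Let $\bar z$ be $z$ with its entries clipped to $[-2,2]$. Let $\corr(x,z)\in[-1,1]$ be the average of $x_i\bar z_i/4$ over the support of $x$. This support has $d/n\ge d/D$ entries, and on it $|x_i-z_i|\ge2-x_i\bar z_i/2$. Hence $\ell_D(x,z)\ge2-2\corr(x,z)$.

For a decoder $g$ of length $L\le a/100$, let $\phi_g(x)=\max_y\corr(x,g(y))$. Given $j$, this is a maximum of $2^L$ sums $\frac1a\sum_t\sigma_t\gamma_t$ with fixed $|\gamma_t|\le1$. The subgaussian maximal inequality gives
\begin{equation}\label{eq:null}
\E_{\cD_0}\phi_g\le\sqrt{2L\ln2/a}<0.12 .
\end{equation}
If instead $(h,g)$ has loss at most $\varepsilon^\star+1/4\le1.35$ under $\cD_\omega$, then
\begin{equation}\label{eq:plant}
\E_{\cD_\omega}\phi_g\ge\E_{\cD_\omega}\corr(x,g(h(x)))\ge0.325 .
\end{equation}

\paragraph{A fixed query does not.}
Let $\mathcal J$ be the family of nonempty $J\subseteq[a]$ with $\prod_{t\in J}c_t=1$ for all $c\in\cC$. Each has $|J|\ge2p$. The likelihood ratio of $\cD_\omega$ to $\cD_0$ is
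\begin{equation}\label{eq:lr}
\mathcal L_\omega(j,\sigma)=1+0.9\sum_{J\in\mathcal J}\prod_{t\in J}\sigma_t\,\omega_{t,j_t}.
\end{equation}
For a query $\phi$, let $\hat\phi_j(J)$ be the Fourier coefficients of $\sigma\mapsto\phi(x(j,\sigma))$. Then
\[
f(\omega):=\E_{\cD_\omega}\phi-\E_{\cD_0}\phi=0.9\sum_{J\in\mathcal J}\E_j\Bigl[\hat\phi_j(J)\prod_{t\in J}\omega_{t,j_t}\Bigr].
\]
Distinct pairs $(J,(j_t)_{t\in J})$ give distinct monomials in $\omega$. By Jensen's inequality, the squared coefficients belonging to $J$ sum to at most $n^{-|J|}\E_j\hat\phi_j(J)^2$. For $2\le q\le n$ and uniform $\omega$, Fact~\ref{f:hyp} and Parseval's identity therefore give $\|f\|_q\le(q/n)^p$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr_\omega\bigl[|f(\omega)|>e\,(q/n)^p\bigr]\le e^{-q}.
\end{equation}

\paragraph{Conclusion.}
Let $q=\ln(Q+1)+2$, and suppose that $15(q/n)^p<\tau\le1$. Then $q<n$ and $e(q/n)^p<\min\{\tau,0.2\}$. Let the oracle answer $\E_{\cD_0}\phi$ whenever this is allowed, and truthfully otherwise. Fix the coins of the learner, and consider the run in which all answers are $\E_{\cD_0}\phi$. This run determines $Q$ queries and a decoder $g$, none of which depends on $\omega$.

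Apply \eqref{eq:tail} to these queries and to $\phi_g$. With probability at least $1-e^{-2}$ over $\omega$, the actual run is this run, and the two means of $\phi_g$ differ by less than $0.2$. By \eqref{eq:null} and \eqref{eq:plant}, the learner then fails. Averaging over the coins, there is an $\omega$ on which it succeeds with probability at most $e^{-2}<2/3$. This is a contradiction.\qed

\subsection{Learners with access to samples}

The same distributions give evidence that the exponent of $d$ in Corollary~\ref{cor:iid} is the right one.

\begin{proposition}\label{prop:samples}
Keep the parameters, length and bias of Theorem~\ref{thm:lower}, and let $\omega$ be uniform.
\begin{enumerate}
\item[(a)] A learner that uses $N$ samples and succeeds with probability $2/3$ yields a test that distinguishes $\cD_\omega$ from $\cD_0$ with advantage $1/2$, using $N+O(1)$ samples. The test runs in polynomial time if the learner, the encoder and the decoder do.
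\item[(b)] Let $4a^2\nu\le n$. If $f$ is a sum of functions that each depend on at most $\nu$ of $N$ samples, then
\[
\bigl(\E_\omega\E_{\cD_\omega^N}f-\E_{\cD_0^N}f\bigr)^2\le\Bigl(e^{2N(a^2\nu/n)^p}-1\Bigr)\Var_{\cD_0^N}f .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Run the learner, average $\corr(x,g(h(x)))$ over a large constant number of fresh samples, and accept if the average exceeds $0.22$. By \eqref{eq:null} and \eqref{eq:plant}, the test accepts with probability at most $0.1$ under $\cD_0$ and at least $0.6$ under $\cD_\omega$.

(b) Project the $N$-sample likelihood ratio onto the mean-zero functions of the given form. The result is $\E_\omega\sum_{1\le|S|\le\nu}\prod_{i\in S}(\mathcal L_\omega(x_i)-1)$. Its squared norm is $\sum_{i=1}^\nu\binom Ni\E Y^i$, where $Y=\E_{\cD_0}[\mathcal L_\omega\mathcal L_{\omega'}]-1$ for independent $\omega,\omega'$. By~\eqref{eq:lr},
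\[
Y=0.81\sum_{J\in\mathcal J}\prod_{t\in J}\chi_t,\qquad\chi_t=\frac1n\sum_{l=1}^n\omega_{t,l}\,\omega'_{t,l}.
\]
The $\chi_t$ are independent, and $\|\chi_t\|_i\le\sqrt{\nu/n}$ for $1\le i\le\nu$ by Fact~\ref{f:hyp}. So $\|Y\|_i\le\sum_{l\ge2p}(a^2\nu/n)^{l/2}\le2(a^2\nu/n)^p$. Sum over $i$ using $\binom Ni\le N^i/i!$, and apply the Cauchy--Schwarz inequality.
\end{proof}

Take $D=d$, $a=d^{o(1)}$ and $N\le d^{p-\varepsilon}$ for a constant $\varepsilon\in(0,1)$. The factor in (b) then tends to zero even for $\nu=d^{\varepsilon/(2p)}$. Noisy planted problems of this kind are believed to be hard in that range; see \cite{FPV18,KMOW17}. If this one has no polynomial-time test there, then (a) and Corollary~\ref{cor:iid} show that Corollary~\ref{cor:stair} also holds for polynomial-time learners with $d^\lambda$ samples. We do not prove that hardness assumption.

\section{Conclusions}

Improper dictionary learning needs neither a distribution nor a decoder with access to data. A potential learned from the codewords competes with every dictionary on almost every example, in the maximum error, at an additive cost of $d^p\poly(m)$ examples. For statistical query learners the exponents of the tradeoff are determined exactly when $(\log d)^{\omega(1)}\le r\le d^{o(1)}$.

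Our lower bound says nothing when $D=1$, and its extension to all efficient learners is conditional. We also do not know whether the running time of Theorem~\ref{thm:spread} can be combined with the per-example guarantee of Theorem~\ref{thm:main}.

\appendix
\section{Toolbox}\label{sec:tools}

\begin{fact}[\cite{BCL94}]\label{f:bcl}
For $q\ge2$ and square matrices $U,V$ of the same size,
\[
\tfrac12\bigl(\|U+V\|_{S_q}^q+\|U-V\|_{S_q}^q\bigr)\le\bigl(\|U\|_{S_q}^2+(q-1)\|V\|_{S_q}^2\bigr)^{q/2}.
\]
\end{fact}

\begin{fact}[Online gradient ascent, \cite{Zin03}]\label{f:ogd}
Let $K$ be a closed convex set of Euclidean diameter $R$, and let $G_1,\dots,G_J$ be vectors of norm at most $\Lambda$, possibly chosen adaptively. Start at $\theta_1\in K$, and let $\theta_{j+1}$ be the projection of $\theta_j+\frac R{\Lambda\sqrt J}G_j$ onto $K$. Then $\frac1J\sum_j\ip{\theta-\theta_j,G_j}\le R\Lambda/\sqrt J$ for every $\theta\in K$.
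\end{fact}

\begin{fact}[\cite{FGV17}]\label{f:fgv}
The mean of a random vector in the Euclidean unit ball of $\R^N$ can be estimated efficiently, to Euclidean error $\varepsilon$, from $2N$ statistical queries of tolerance $\Omega(\varepsilon)$.
\end{fact}

\begin{fact}[Dual BCH codes, \cite{ABI86}]\label{f:bch}
Let $a$ be a power of two and $p\ge2$. There is a subgroup $\cC\subseteq\{\pm1\}^a$ with $|\cC|\le2a^{p-1}$ such that $\E_{c\in\cC}\prod_{t\in J}c_t=0$ whenever $1\le|J|\le2p-1$.
\end{fact}

\begin{fact}[Hypercontractivity, see \cite{OD14}]\label{f:hyp}
For $f:\{\pm1\}^N\to\R$ and $q\ge2$, we have $\|f\|_q^2\le\sum_S(q-1)^{|S|}\hat f(S)^2$ under the uniform measure.
\end{fact}

\end{document}
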